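# When Is Double Dipping Harmless? Sharp Dimension Thresholds for Testing after Nearest-Neighbor Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test between clusters found in the same data is generally regarded as invalid. We determine when it is in fact valid. Consider $n$ spherical Gaussian observations in dimension $d$, and test one feature between two clusters of size proportional to $n$. If the clustering may use all pairwise distances, the ordinary $z$-test is guaranteed to be asymptotically exact only when $d\gg n$. If it sees only an unweighted $k$-nearest-neighbor graph, the threshold falls to $n^{1/2+o(1)}$ for Euclidean neighbors and to order $\log n$ for cosine neighbors. Each threshold has a matching lower bound.

Above the threshold, the uncorrected test is asymptotically calibrated conditionally on the entire graph, and it has the local power of a test between prespecified groups. This holds for every clustering algorithm applied to the graph, whether or not true clusters exist. The proof also yields a finite-sample selective test that needs only independent symmetric noise in the tested feature and never reruns the clustering.

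## 1. Introduction

Many analyses build a nearest-neighbor graph, partition it, and then test each feature between the resulting groups. The tested feature helped to form the groups, so its null distribution may be distorted. One remedy is to condition on the clustering event (Gao et al., 2024; Chen and Witten, 2023; Chen and Gao, 2025, 2026). Others change the input to the clustering, by data thinning (Neufeld et al., 2024) or by withholding features (Jha et al., 2026). Neufeld et al. (2026) survey the area.

Nakamura (2026) brought exact conditional inference to spectral clustering on unweighted neighborhood graphs. That paper observes that such a graph is piecewise constant in the data, so the steps applied after it cannot obstruct the computation of a selective $p$-value. We start from the same observation and ask a statistical question: **how much selection bias can pass through the graph at all?**

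General information bounds (Russo and Zou, 2016) give a weak answer. A bipartition has entropy $O(n)$, which is shared among $d$ features, so it is nearly independent of a typical feature when $d\gg n$. For $k$-means, the simulations of Jha et al. (2026) still show almost twice the nominal error at $n=400$, $d=1000$. Uncorrected inference is also justified when the selection is asymptotically deterministic (Zhao et al., 2021), but clusters fitted to noise are not.

Related work on random geometric graphs concerns detection of the geometry (Liu et al., 2022) and recovery of inner products (Mao and Zhang, 2024). At bounded average degree, recovery is impossible for $d\gtrsim\log n$. This does not settle our question, because a correlation of order $n^{-1/2}$ between the labels and a feature is enough to invalidate the test.

**Contributions.**

1. **Cosine neighbors.** The uncorrected test is asymptotically exact after every graph-based clustering if and only if $d/\log n\to\infty$.
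2. **Euclidean neighbors.** The threshold is $d=n^{1/2+o(1)}$. The gap between the two metrics is caused by hubs, that is, points which are neighbors of very many others (Radovanović et al., 2010).
3. **Conditional validity and power.** The guarantees hold given the graph, allow signal in the other features, and extend to local alternatives.
4. **An exact test.** Flipping signs on suitable blocks of observations preserves the graph. This gives a finite-sample test without Gaussianity or a known scale.

## 2. Setup and uncorrected test

**Model.** Fix a feature $j$. The rows of $X\in\mathbb R^{n\times d}$ are independent, with
$$X_i\sim N(\mu_i+v_ie_j,\ I_d),\qquad \mu_{ij}=0 .$$
The observations fall into $K\ge1$ unknown classes, each of size at least $\pi_0n$, and $\mu_i$ is constant on each class. The feature is *null* if $v=0$. For distance-based methods, any constant mean reduces to this case by translation. Write $x$ for column $j$ and $Y$ for the other columns.

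Throughout, $n\to\infty$. The dimension and the means may depend on $n$, while $K$, $\pi_0$ and $k$ are fixed.

**Affinities.** The clustering sees one of three objects, each denoted $G$.

- The *cosine graph* records, for each $i$, the set $N_i$ of the $k$ indices $l\ne i$ with largest $\langle X_i,X_l\rangle/(\|X_i\|\|X_l\|)$.
- The *Euclidean graph* records the $k$ indices with smallest $D_{il}=\|X_i-X_l\|^2$.
- The *RBF affinity* is the matrix $(e^{-D_{il}/2h^2})$, which determines all distances.

Ties are broken by index. Symmetrized, mutual and shared-neighbor graphs are functions of the sets $N_i$.

**Target-selection rule.** Fix $\eta\in(0,1/2)$. A *rule* is any map from $G$ to two disjoint sets $C_a,C_b$, each of size at least $\eta n$. It includes the clustering, any tuning based on $G$, and the choice of the pair. Spectral, Louvain and Leiden clustering are examples. A procedure that sometimes reports no such pair may be completed arbitrarily. A rule may use an independent random seed, on which we then also condition.

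**Contrast and statistic.** Let
$$\nu_i=\frac{1\{i\in C_a\}}{|C_a|}-\frac{1\{i\in C_b\}}{|C_b|},\qquad w=\frac{\nu}{\|\nu\|},\qquad Z=w^\top x .$$
Then $\|w\|_\infty\le(\eta n)^{-1/2}$. The *uncorrected test* rejects when $|Z|>z:=\Phi^{-1}(1-\alpha/2)$, for a fixed $\alpha\in(0,1)$.

## 3. The dimension trichotomy

**Definition 1 (Harmless affinity).** The affinity is *harmless* if, for every sequence of rules and every sequence $v$ with $\|v\|_\infty=O(n^{-1/2})$,
$$\sup_t\big|\,\mathbb P(Z-w^\top v\le t\mid G)-\Phi(t)\,\big|\to0\quad\text{in probability.}$$

Since the sequence of rules is arbitrary, the convergence is uniform over rules.

**Theorem 2 (Dimension thresholds).** Fix $A,\varepsilon>0$.

1. The cosine graph is harmless if $d/\log n\to\infty$ and $\max_i\|\mu_i\|^2\le Ad/\log n$.
2. The Euclidean graph is harmless if $d\ge n^{1/2+\varepsilon}$, for arbitrary class means.
3. The RBF affinity is harmless if $d/n\to\infty$, for arbitrary class means.

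**Theorem 3 (Sharpness).** Suppose all means are zero.

1. For the cosine graph with $2\le d=O(\log n)$, some rule has $\liminf\mathbb P(|Z|>z)>\alpha$.
2. For the Euclidean graph with $d/\log n\to\infty$ and $d\le n^{1/2-\varepsilon}$, some rule has $\mathbb P(|Z|>z)\to1$.
3. For the RBF affinity with $d=O(n)$, balanced 2-means has $\liminf\mathbb P(|Z|>z)>\alpha$.

The rules in parts 1 and 2 use only the undirected, OR-symmetrized graph.

Part 3 of each theorem is elementary and serves as the benchmark. Complete proofs are in the supplement.

**Corollary 4 (Classical inference).** In each regime of Theorem 2:

(a) If $\|v\|_\infty=O(n^{-1/2})$, then
$$\mathbb P(|Z|>z\mid G)=\Phi(w^\top v-z)+\Phi(-w^\top v-z)+o_P(1).$$
This is the power function for groups fixed in advance. It is unchanged if $Z$ is divided by the sample standard deviation of $x$.

(b) If $v=0$, the $z$-scores of all null features can be written jointly as $\kappa\xi$. Here $\xi$ has independent standard normal entries and is independent of $G$, and the scalar $\kappa$ tends to one in probability.

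*Proof sketch for Theorem 2.* One feature can change $N_i$ only if two candidates for $N_i$ are nearly tied. For cosine neighbors, these near-ties form a subcritical random graph when $d\gg\log n$. The signs of $x$ can be flipped independently on its components without changing $G$, and a central limit theorem follows.

For Euclidean neighbors, hubs join many near-ties together, so we use a different argument. We split $Z$ into a part that is conditionally Gaussian and a remainder supported on near-ties. Given the distances, the remainder is an odd Lipschitz function of a uniformly random direction. The Poincaré inequality on the sphere bounds its second moment by $n^{o(1)}(\sqrt n/d+n/d^2+d^{-1/2})$.

**Remark 5 (The graph is not independent of the feature).** Definition 1 concerns linear contrasts chosen from $G$. We do not claim that deleting feature $j$ leaves the graph or the clusters unchanged. No stability property of the clustering algorithm is used.

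## 4. A sign-flip selective test

Write $x_i=s_i|x_i|$ with $s_i=\pm1$. Both the cosine and the negative squared distance have the form
$$S_{il}(s)=A_{il}+s_is_lB_{il},\qquad B_{il}\ge0,\tag{1}$$
where $A_{il}$ and $B_{il}$ depend only on $Y$ and $|x|=(|x_i|)_i$.

Call $l$ *undecided for $i$* if $l\in N_i(s)$ for some sign vectors $s$ but not for all. Let $\Gamma$ be the undirected graph joining each $i$ to the vertices undecided for it, and call its components *blocks*. Put $T_C=\sum_{i\in C}w_ix_i$ and
$$p_{\rm flip}=\mathbb P_\epsilon\Big(\Big|\sum_C\epsilon_CT_C\Big|\ge|Z|\Big),$$
where the $\epsilon_C$ are independent uniform signs, one for each block.

**Proposition 6 (Validity).** Let $Y$ be arbitrary, with the similarities well defined. Suppose $x$ is independent of $Y$ and has independent entries, each symmetric about zero. For either neighbor graph, every $n$ and $d$, and every contrast $w=w(G)$,
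$$\mathbb P(p_{\rm flip}\le t\mid G)\le t\qquad(0\le t\le1).$$

*Proof.* Given $(Y,|x|)$, the blocks are fixed and $s$ is uniform; zero entries of $x$ receive auxiliary signs. The set $N_i(s)$ consists of the vertices that always belong to it, completed to size $k$ by the highest-ranked undecided vertices. Their ranking depends only on products $s_is_l$ with $l$ in the block of $i$. Flipping any union of blocks therefore preserves $G$.

Hence the law of $x$ given $(Y,|x|,G)$ is invariant under block flips, and $p_{\rm flip}$ is the randomization $p$-value for this group. ∎

The construction borrows the idea of cluster reflections from Swendsen and Wang (1987) and Wolff (1989).

**Proposition 7 (No asymptotic loss).** In the setting of Theorem 2(1), with $\|v\|_\infty=O(n^{-1/2})$, we have $p_{\rm flip}-2\Phi(-|Z|)\to0$ in probability for every sequence of rules.

**Algorithm.** For fixed $i$, the products $s_is_l$ can be chosen freely. So $l$ is undecided exactly when it enters $N_i$ under its most favorable signs and fails to enter under its least favorable signs. This can be read from the top $k+1$ entries of the two lists $(A_{il}\pm B_{il})_l$. Given the Gram matrix, the blocks take $O(n^2)$ operations per feature. The usual Monte Carlo version of $p_{\rm flip}$, with one added to the numerator and denominator, remains valid.

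## 5. Discussion

**The role of the affinity.** Nakamura (2026) showed that the affinity governs the finite-state computation of a selective correction. Theorems 2 and 3 show that it also governs whether a correction is needed. At $d=n^{2/3}$, for example, uncorrected tests are asymptotically exact after Euclidean $k$-NN spectral clustering and fail after balanced 2-means.

**Assumptions and limitations.** Apart from Proposition 6, the results are asymptotic and concern a fixed level. We report no simulations. The lower bounds for neighbor graphs use purpose-built rules, so a particular spectral algorithm could remain safe below the threshold.

The noise is spherical, and the cosine results require the tested feature to have a known center. We do not cover correlated features, clusters of size $o(n)$, or the global $\chi_d$ test. The contrast null $w^\top v=0$ is covered only for local $v$. A graph built on principal component scores is a different function of the data and is also not covered.

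## 6. Conclusion

An unweighted neighbor graph limits the selection bias that any later algorithm can create in a single feature. The dimension at which this bias vanishes is of order $\log n$ for cosine neighbors and $n^{1/2+o(1)}$ for Euclidean neighbors, compared with order $n$ when all distances are available.

# Supplementary Material

## S1. Expanded Proofs and Technical Details

We write w.h.p. for "with probability tending to one". The constants $c,C>0$ may depend on the fixed parameters, but not on the small parameter $\delta$ introduced below.

Let $\mathcal M$ be the span of the class means, so $e_j\in\mathcal M^\perp$, and let $m=\dim\mathcal M^\perp\ge d-K$. When $v=0$, the coordinates of the rows in $\mathcal M^\perp$ form an $n\times m$ standard Gaussian matrix $W$. Rotations of $\mathcal M^\perp$ preserve both the law of $X$ and its Gram matrix. Therefore, for an independent uniform $\theta\in\mathbb S^{m-1}$,
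$$(XX^\top,x)\overset{\rm law}{=}(XX^\top,W\theta).\tag{S1}$$

### S1.1 Two preliminary lemmas

**Lemma S1 (Reduction).** Suppose that, when $v=0$, for every fixed $M$,
$$\sup_{\varphi,w}\Big|\mathbb E\,\varphi(G)\big(e^{\mathrm i\,w(G)^\top x}-e^{-\|w(G)\|^2/2}\big)\Big|\to0,\tag{S2}$$
where $|\varphi|\le1$ and $w(G)\in\mathbb R^n$ satisfies $\|w(G)\|_\infty\le M/\sqrt n$. Then $G$ is harmless.

*Proof.* By conditioning on the seed, it suffices to treat arbitrary sequences of deterministic rules. Let $x^*\sim N(0,I_n)$ be independent of $X$. Condition (S2) says that $x$ may be replaced by $x^*$ in $\mathbb E_0\varphi e^{\mathrm i w^\top x}$.

The likelihood ratio of $v$ to the null is $\Lambda(x)=e^{v^\top x-\|v\|^2/2}$. Pass to a subsequence along which $\|v\|$ converges. Trigonometric polynomials are dense in $L^1$ of a Gaussian measure on $\mathbb R$. So a fixed such polynomial $p$ makes $\limsup\mathbb E_0|\Lambda(x)-p(v^\top x)|$ arbitrarily small, and the same holds for $x^*$.

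Apply (S2) to the finitely many weights $tw+t'v$, where $t'$ ranges over the frequencies of $p$. Uniformly in $\varphi$, this gives
$$\mathbb E_v\,\varphi\, e^{\mathrm i t w^\top(x-v)}=\mathbb E_0\,\varphi\, e^{\mathrm i t w^\top(x^*-v)}\Lambda(x^*)+o(1)=e^{-t^2/2}\,\mathbb E_0\varphi+o(1).$$
The case $t=0$ lets us replace $\mathbb E_0\varphi$ by $\mathbb E_v\varphi$. Hence the conditional characteristic function of $Z-w^\top v$ tends to $e^{-t^2/2}$ in $L^1$ for each $t$.

By Fubini's theorem, along a further subsequence it converges almost surely for almost every $t$. This implies weak convergence to $N(0,1)$, and hence uniform convergence of the distribution functions. ∎

From now on $v=0$ unless stated otherwise. Put
$$\tau=\sqrt{\log n/d},\qquad \lambda=\sqrt{d\log n}.$$

**Lemma S2 (Caps).** Suppose $\tau\to0$ and $d'\sim d$. Let $\psi$ and $\Psi$ be the density and upper tail of one coordinate of a uniform point on $\mathbb S^{d'-1}$. Then:

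(a) $\Psi(t)\le e^{-d't^2/2}$ for $t\ge0$;

(b) $\psi\le C\lambda\Psi$ on $[-3\tau,3\tau]$, so $\log\Psi$ is $C\lambda$-Lipschitz there;

(c) $\Psi(t)=n^{o(1)}e^{-dt^2/2}$ uniformly on $[0,3\tau]$.

*Proof.* The moment generating function of the coordinate is at most $e^{s^2/2d'}$, which gives (a). The density is a constant of order $\sqrt d$ times $(1-t^2)^{(d'-3)/2}$, so $|(\log\psi)'|\le C\lambda$ on $[-4\tau,4\tau]$. Integrating over $[t,t+1/\lambda]$ gives (b). Part (c) follows from (a), (b) and the formula for $\psi$. ∎

### S1.2 Proof of Theorem 2(1) and Proposition 7

**Lemma S3 (Small blocks).** Let $C(i)$ be the block containing $i$. Under the assumptions of Theorem 2(1),
$$\frac1n\sum_ix_i^2\,\big(|C(i)|-1\big)\to0\quad\text{in probability.}$$

*Proof.* **Step 1: separating the directions.** Write
$$X_i=x_ie_j+\mu_i+z_i+\varrho_iV_i .$$
Here $z_i$ is standard Gaussian in $\mathcal M$, $\varrho_i\sim\chi_{m-1}$, and $V_i$ is uniform on the unit sphere of $\mathcal M^\perp\cap e_j^\perp$. All of these are independent.

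Let $\mathcal S$ be generated by the variables $(|x_i|,z_i,\varrho_i)$, and set
$$c_{il}=\langle V_i,V_l\rangle,\qquad q_{il}=n\Psi(c_{il}).$$
Each $q_{il}$ is uniform on $[0,n]$. With $b_i=(d+\|\mu_i\|^2)^{1/2}$, define
$$\zeta_i=1+|x_i|+\|z_i\|+\big|\|X_i\|-b_i\big|+\tau\,(x_i^2+\|z_i\|^2).$$
The $\zeta_i$ are independent and $\mathcal S$-measurable. Gaussian concentration and $\tau\to0$ give $\sup_i\mathbb Ee^{p\zeta_i}=O(1)$ for every fixed $p$. Choose a constant $\zeta_0$ with $\mathbb P(\zeta_i\le\zeta_0)\ge3/4$, and call $i$ *regular* if $\zeta_i\le\zeta_0$.

Let $\mathcal E$ be the event that the following hold.

- (E1) $d/2\le\varrho_i^2\le\|X_i\|^2\le2d$ for all $i$, and each class has at least $\pi_0n/2$ regular vertices.
- (E2) $|c_{il}|\le3\tau$ for all $i\ne l$.
- (E3) For every $i$, each class has at least $4\log n$ regular vertices $u\neq i$ with $q_{iu}\le\log^2n$.

By Chernoff bounds and Lemma S2(a), $\mathcal E$ holds w.h.p. On $\mathcal E$, for every sign vector $s$,
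$$\Big|S_{il}(s)-\frac{\langle\mu_i,\mu_l\rangle}{b_ib_l}-c_{il}\Big|\le\frac{C(\zeta_i+\zeta_l)}{\lambda}.\tag{S3}$$
To check this, split the error into three parts, with sums over $u\in\{i,l\}$.

- The numerator terms involving $x$ or $z$ contribute at most $C\sum_u\big(\|z_u\|/\lambda+(x_u^2+\|z_u\|^2)/d\big)$.
- Replacing $\|X_i\|\|X_l\|$ by $b_ib_l$ in the mean term costs at most $C\sum_u\big|\|X_u\|-b_u\big|/(\sqrt d\log n)$.
- The coefficient $\varrho_i\varrho_l/(\|X_i\|\|X_l\|)$ of $c_{il}$ differs from one by at most $C\sum_u\big(1/\log n+(x_u^2+\|z_u\|^2)/d\big)$.

Now use $|c_{il}|\le3\tau$, $\tau/\log n=1/\lambda$ and $1/d=\tau/\lambda$.

**Step 2: neighbor radii.** Let $T$ be a set of at most $3\log n$ vertices. For $i\in T$, let $R_i$ be the least positive integer $r$ such that every class has $k$ regular vertices $u\notin T$ with $q_{iu}\le r$. On $\mathcal E$ we have $R_i\le\lceil\log^2n\rceil$.

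Suppose $i,l\in T$ and $l\in N_i(s)$ for some $s$. Among the $k$ vertices just described in the class of $l$, some $u$ is outside $N_i(s)$, so $S_{il}(s)\ge S_{iu}(s)$. The mean terms in (S3) agree for $l$ and $u$. Thus $c_{il}\ge c_{iu}-C(\zeta_i+\zeta_l)/\lambda$, and Lemma S2(b) gives, on $\mathcal E$,
$$q_{il}\le\omega_i\omega_lR_i,\qquad \omega_i:=e^{C\zeta_i}\ge1+x_i^2.\tag{S4}$$

Next suppose that (E1) holds and that (E2) holds within $T$. We claim that, for positive integers $r_i\le\lceil\log^2n\rceil$,
$$\mathbb P\big(R_i=r_i\text{ for all }i\in T\ \big|\ \mathcal S,(V_i)_{i\in T}\big)\le C^{|T|}e^{-c\sum_ir_i}.\tag{S5}$$
If $R_i=r_i$, some class has fewer than $k$ regular vertices outside $T$ in the cap of measure $(r_i-1)/n$ centered at $V_i$. Assign such a class to each $i$. There are $K^{|T|}$ possible assignments; fix one.

By Lemma S2(c), each cap lies in $\{\langle V_i,\cdot\rangle\ge t\}$, where $dt^2/2=(1-o(1))\log n$. The intersection of two caps lies in $\{\langle V_i+V_l,\cdot\rangle\ge2t\}$. Since $\|V_i+V_l\|^2\le2+6\tau$, this set has measure at most $n^{-2+o(1)}$.

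Let $U$ count the regular vertices outside $T$ that lie in a cap assigned to their own class. Our event forces $U\le k|T|$. However, $U$ is a sum of independent Bernoulli variables, and by the overlap bound its mean is at least $(\pi_0/3)\big(\sum_i(r_i-1)-1\big)$. The inequality $\mathbb P(U\le k|T|)\le e^{k|T|}\mathbb Ee^{-U}$ now proves (S5).

**Step 3: counting shortest paths.** If $l$ is undecided for $i$, choose $s,s'$ with $l\in N_i(s)\setminus N_i(s')$, and choose $l'\in N_i(s')\setminus N_i(s)$. Then $l'$ is also undecided for $i$. The order of $l$ and $l'$ is reversed between $s$ and $s'$, so (1) gives
$$|A_{il}-A_{il'}|\le B_{il}+B_{il'}.\tag{S6}$$

Take a shortest path in $\Gamma$ of length $1\le L\le\log n$. For its edges numbered $1,5,9,\dots$, choose such triples $(i,l,l')$. There are $J=\lceil L/4\rceil$ of them. Their centers $i$ are at distance at least three in $\Gamma$, so the triples are disjoint.

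A shortest path has no chords, so each $l'$ is either off the path or is the other path-neighbor of $i$. Adding the edges $\{i,l'\}$ therefore produces a tree of maximum degree at most three, on a vertex set $T$ with $|T|\le3L$. There are at most $4^J$ shapes of such marked trees, and each shape has at most $n^{|T|}$ labelings.

Fix a labeled tree and values $(r_u)_{u\in T}$ for the radii. By (S4), each tree edge must satisfy
$$q_{uu'}\le\omega_u\omega_{u'}r_ur_{u'}.$$
Given $\mathcal S$, the variables $c_{uu'}$ on the edges of a tree are independent with density $\psi$.

On (E1), $A_{il'}$ is affine in $c_{il'}$ with slope at least $1/4$, and $B_{il}\le2|x_ix_l|/d$. So, given $c_{il}$, condition (S6) confines $c_{il'}$ to an interval of length at most $C\omega_i\omega_l\omega_{l'}/d$. On the part of this interval allowed by the edge constraint and (E2), Lemma S2(b) bounds the density by $C\lambda\,\omega_i\omega_{l'}r_ir_{l'}/n$. Since $\lambda/d=\tau$, all these constraints hold with conditional probability at most
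$$(C\tau)^J\,n^{-(|T|-1)}\prod_{u\in T}\omega_u^4r_u^3 .$$

Multiply by (S5), sum over the radii, shapes and labelings, and take expectations over the independent $\omega_u$. Writing $i_0$ for the first vertex of the path, we obtain
$$\mathbb E\Big[1_{\mathcal E}\sum_{\text{shortest paths of length }L}(1+x_{i_0}^2)\Big]\le n\,(C\tau^{1/4})^L .$$
For $L=\lfloor\log n\rfloor$ this tends to zero, so w.h.p. all shortest paths are shorter than that. Every member of $C(i)\setminus\{i\}$ ends a shortest path from $i$. Summing over $L\ge1$ and applying Markov's inequality proves the lemma. ∎

*Proof of Theorem 2(1).* Let $\varphi$ and $w$ be as in (S2). The invariance established in Proposition 6 gives
$$\mathbb E\,\varphi(G)e^{\mathrm i w^\top x}=\mathbb E\,\varphi(G)\prod_C\cos T_C .$$
By Cauchy–Schwarz and Lemma S3, the nonsingleton blocks contribute $o_P(1)$ to both $\sum_CT_C^2$ and $\sum_iw_i^2x_i^2$. Also $\max_i|w_ix_i|=o_P(1)$. Hence
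$$\prod_C\cos T_C=\exp\Big(-\tfrac12\sum_iw_i^2x_i^2\Big)+o_P(1).$$

It remains to show that $Q=\sum_iw_i^2(x_i^2-1)$ tends to zero. We use the information argument of Russo and Zou (2016). The $m$ columns of $W$ are independent, and each has the same joint law with $G$ as $x$ has. Thus
$$I(x;G)\le H(G)/m\le kn\log n/m=o(n).$$
For deterministic $w$ and small $t>0$, we have $\mathbb Ee^{tn|Q|}\le2e^{Ct^2n}$. The Donsker–Varadhan inequality therefore gives
$$tn\,\mathbb E|Q|\le I(x;G)+\log2+Ct^2n .$$
Let $n\to\infty$ and then $t\to0$. All the bounds are uniform in $\varphi$ and $w$, so (S2) holds. ∎

*Proof of Proposition 7.* The argument above, applied to $tw$, shows that the characteristic function $\prod_C\cos(tT_C)$ of the flip distribution tends to $e^{-t^2/2}$ in probability. This proves the claim for $v=0$. Local alternatives have likelihood ratios bounded in $L^2$, so the convergence in probability carries over to them. ∎

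### S1.3 Proof of Theorem 2(2)

The next two lemmas need only $d/\log n\to\infty$. Fix $\delta\in(0,0.01)$, and put $\ell=\sqrt{2\log n}$ and $\Delta=16\log n$. Define
$$a_l=\frac{m-\|W_l\|^2}{\sqrt{2m}},\qquad g_{il}=\frac{\langle W_i,W_l\rangle}{\|W_l\|},\qquad u_{il}=\frac{a_l+\sqrt2\,g_{il}}{\sqrt3}.$$
Call $W_i$ *typical* if $|\|W_i\|^2-m|\le4\sqrt{m\log n}$. W.h.p. all rows are typical and all their pairwise cosines are at most $3\tau$ in absolute value. With $P$ the projection onto $\mathcal M$, we then have, uniformly in $i\ne l$,
$$D_{il}=\|P(X_i-X_l)\|^2+\|W_i\|^2+m-\sqrt{6m}\,\big(u_{il}+o(\ell)\big).\tag{S7}$$

Given a typical $W_i$, the pairs $(a_l,g_{il})$, $l\ne i$, are i.i.d. with independent components. For fixed $\beta\in(0,2)$,
$$\text{each of }a_l,\ g_{il},\ u_{il}\text{ exceeds }\beta\ell\text{ with conditional probability }n^{-\beta^2+o(1)}.\tag{S8}$$
For $a_l$, this is the moderate deviation principle for i.i.d. sums (Dembo and Zeitouni, 1998, Theorem 3.7.1), which applies because $1\ll\ell\ll\sqrt m$. For $g_{il}$, it is Lemma S2(c). For $u_{il}$, the lower bound follows by requiring $a_l\ge\beta\ell/\sqrt3$ and $g_{il}\ge\beta\ell\sqrt{2/3}$. The upper bound follows from
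$$\mathbb Ee^{ta_l}\le e^{t^2/2},\qquad \mathbb E\big(e^{tg_{il}}\mid W_i\big)\le e^{(1+o(1))t^2/2}\qquad(t\ge0).$$

Say that $l$ is *near* $i$ if $u_{il}\ge(1-2\delta)\ell$. Let $D_{i(k)}$ be the $k$th smallest of the $D_{il}$, $l\ne i$, and set
$$\mathcal A_i=\{i\}\cup\{l:\ D_{il}\le D_{i(k+1)}+3\Delta\}.$$

**Lemma S4 (Candidates).** W.h.p., for every $i$, all members of $\mathcal A_i\setminus\{i\}$ are near $i$, and $|\mathcal A_i|\le n^{5\delta}$.

*Proof.* By (S8) and Chernoff bounds, w.h.p. each $i$ has $k+1$ vertices $l$ in its own class with $u_{il}\ge(1-\delta)\ell$. Within a class, w.h.p. $\|P(X_i-X_l)\|^2\le C\log n$ for all pairs. Between classes this term is nonnegative. Since $\log n=o(\sqrt m\,\ell)$, the first claim follows from (S7).

The number of vertices near $i$ is conditionally binomial with mean at most $n^{4\delta+o(1)}$. This gives the second claim. ∎

Call $i$ *tight* if $D_{i(k+1)}-D_{i(k)}\le3\Delta$. The *load* $L_h$ of a vertex $h$ is the number of tight $i$ with $h\in\mathcal A_i$.

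**Lemma S5 (Loads).** W.h.p.,
$$\sum_hL_h\le n^{C\delta}\frac n{\sqrt d},\qquad \sum_hL_h^2\le n^{C\delta}\Big(\frac n{\sqrt d}+\frac{n^{3/2}}d\Big).$$

*Proof.* The vertex $l$ is near $i$ exactly when $g_{il}\ge t_l:=\big(\sqrt3(1-2\delta)\ell-a_l\big)/\sqrt2$. Put
$$p_l=\exp\big(-(1-\delta)(t_l)_+^2/2\big).$$
Use $(t_l)_+^2/2\ge rt_l-r^2/2$ and $\mathbb Ee^{ta_l}\le e^{t^2/2}$, and optimize over $r\ge0$. This gives $\mathbb Ep_l^s\le n^{-3s/(2+s)+C\delta}$ for $s=1,2$. Hence, w.h.p.,
$$\sum_lp_l\le n^{C\delta},\qquad\sum_lp_l^2\le n^{-1/2+C\delta}.\tag{S9}$$
The expectations of counts below are restricted to the event that (S9) and the conclusion of Lemma S4 hold, all rows are typical, and their pairwise cosines are at most $3\tau$ in absolute value.

Fix $i$. Condition on all the $PX_l$ and on the rows of $W$ other than $W_i$. Any two or three of the $g_{il}$ are then centered Gaussian with covariance $I+o(1)$. Their joint density is therefore at most $\exp(-(1-\delta)\|g\|^2/2)$.

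The difference $D_{il}-D_{il'}$ equals $2\|W_{l'}\|g_{il'}-2\|W_l\|g_{il}$ plus a conditioned quantity. So, given $g_{il}$, the inequality $|D_{il}-D_{il'}|\le3\Delta$ confines $g_{il'}$ to an interval of length $C\Delta/\sqrt d$. For any $h\ne i$ and distinct $l,l'\neq i$, the conditional probability satisfies
$$\mathbb P\big(h,l,l'\text{ near }i,\ |D_{il}-D_{il'}|\le3\Delta\big)\le\frac{C\Delta}{\sqrt d}\prod_{f\in\{h,l,l'\}}p_f,\tag{S10}$$
where the product is over distinct elements.

If $i$ is tight, its $k$th and $(k+1)$st neighbors form such a pair $l,l'$. Taking $h=l$ and summing shows that the expected number of tight vertices is at most $n^{1+C\delta}/\sqrt d$. Lemma S4 and Markov's inequality give the first bound.

For the second, write
$$\sum_hL_h^2=\sum_{i,i'\text{ tight}}|\mathcal A_i\cap\mathcal A_{i'}| .$$
Pairs with $i'\in\mathcal A_i$ or $i\in\mathcal A_{i'}$ contribute at most $2n^{10\delta}$ times the number of tight vertices.

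For any other pair and any $h\in\mathcal A_i\cap\mathcal A_{i'}$, an event of the form (S10) occurs at both $i$ and $i'$, and it involves only further vertices outside $\{i,i'\}$. Condition on all the $PX_l$ and on the rows of $W$ outside $\{i,i'\}$. The two events are then independent. After summing over $l,l'$, each has probability at most $C\Delta d^{-1/2}p_h(1+\sum_lp_l)^2$, with the sum over $l\notin\{i,i'\}$. Summing over $i,i',h$ and using (S9), the expected contribution is at most $n^{3/2+C\delta}/d$. Markov's inequality completes the proof. ∎

We also use a standard matrix bound: w.h.p., for all $y\in\mathbb R^n$,
$$\|W^\top y\|\le5\big(\sqrt m\,\|y\|_2+\sqrt{\log n}\,\|y\|_1\big).\tag{S11}$$
To prove it, let $s=\lceil m/\log n\rceil$. A submatrix with at most $s$ rows has norm above $5\sqrt m$ with probability at most $e^{-9m/2}$ (Davidson and Szarek, 2001). There are at most $e^{2m}$ such submatrices. As in Candès et al. (2006), sort the entries of $y$ by magnitude and cut them into groups of $s$. The Euclidean norms of the groups sum to at most $\|y\|_2+\|y\|_1/\sqrt s$, which gives (S11).

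*Proof of Theorem 2(2).* Let $\varphi$ and $w$ be as in (S2).

**Step 1: a conditionally Gaussian part.** For an array $D'$, let $\gamma_{il}(D')$ be the absolute difference between $D'_{il}$ and the $k$th smallest of $(D'_{if})_{f\ne i,l}$. Let $\gamma_h$ be the minimum of $\gamma_{il}$ over pairs with $h\in\{i,l\}$. Define the cutoff
$$\chi_h(D')=\min\big\{1,\ (\gamma_h(D')/\Delta-1)_+\big\}.$$

A bar denotes clipping to $[-b,b]$, where $b=2\sqrt{\log n}$, so that $\Delta=4b^2$. Let $D^Y$ be the squared distances with feature $j$ omitted. Let $\tilde G$ be the graph built from $D^Y_{il}+(\bar x_i-\bar x_l)^2$. W.h.p. $\bar x=x$ and $\tilde G=G$.

The added terms lie in $[0,\Delta]$. So if $\gamma_{il}(D^Y)>\Delta$, then $Y$ determines whether $l$ is a neighbor of $i$ in $\tilde G$. The remaining neighbors are found by comparing pairs with $\gamma_{il}(D^Y)\le\Delta$, and both endpoints of such a pair have $\chi=0$.

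Thus, given $Y$, the graph $\tilde G$ depends only on those $x_h$ with $\chi_h(D^Y)=0$. Writing $\tilde w=w(\tilde G)$ and $\chi_h=\chi_h(D^Y)$, we obtain the identity
$$\mathbb E\,\varphi(\tilde G)\exp\Big(\mathrm i\sum_h\tilde w_h\chi_hx_h\Big)=\mathbb E\,\varphi(\tilde G)\exp\Big(-\tfrac12\sum_h\tilde w_h^2\chi_h^2\Big).\tag{S12}$$

**Step 2: locating the remainder.** For $\xi\in\mathbb R^n$, put $D[\xi]_{il}=D_{il}-(\bar\xi_i-\bar\xi_l)^2$ and
$$F_D(\xi)=\sum_hw_h\,\bar\xi_h\,\big(1-\chi_h(D[\xi])\big).$$
Here $w=w(G)$ is determined by $D$. The function $F_D$ is odd and Lipschitz. When $\bar x=x$, we have $D[x]=D^Y$ and
$$w^\top x=\sum_hw_h\chi_hx_h+F_D(x).$$

Suppose $\chi_h(D[\xi])<1$. Then
$$\gamma_h(D[\xi])=\big|D[\xi]_{il}-D[\xi]_{il'}\big|<2\Delta$$
for some $i,l,l'$ with $h\in\{i,l\}$, where $l'$ attains the order statistic in the definition of $\gamma_{il}$. In $D[\xi]$, the gap between the $k$th and $(k+1)$st entries of row $i$ is less than $2\Delta$. Neither $l$ nor $l'$ is more than $2\Delta$ beyond the $(k+1)$st entry. Since $D-\Delta\le D[\xi]\le D$ entrywise,
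$$i\text{ is tight, and }h,i,l,l'\in\mathcal A_i.\tag{S13}$$

In particular, at most $\sum_hL_h$ vertices have $\chi_h<1$. For small $\delta$ this is $o(n)$ w.h.p., so $\sum_hw_h^2\chi_h^2=\|w\|^2+o_P(1)$. By (S12), it remains to show that $F_D(x)=o_P(1)$. By (S1), we may study $F_D(W\theta)$ instead.

**Step 3: the Poincaré inequality.** Fix $X$ such that Lemmas S4 and S5 and (S11) hold. As a function of $\theta$, each summand of $F_D(W\theta)$ is a Lipschitz selection from finitely many polynomials. Almost everywhere, its gradient equals that of any polynomial with which it agrees at the point.

Where $\chi_h=1$, that polynomial can be taken to be zero. Otherwise it involves only the coordinates $\xi_i,\xi_l,\xi_{l'}$ of $\xi=W\theta$ from (S13). Its partial derivatives in these coordinates are bounded by $|w_h|(1+4b^2/\Delta)=2|w_h|$.

The spherical gradient of $F_D(W\theta)$ is therefore the tangential part of $W^\top y$, for some $y=y(\theta)$ with
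$$|y_f|\le2Mn^{-1/2}\,n^{5\delta}L_f\qquad(1\le f\le n).$$

An odd function on the sphere has mean zero. By the Poincaré inequality on $\mathbb S^{m-1}$, its second moment is at most $(m-1)^{-1}$ times the mean squared norm of its gradient. Using (S11) and Lemma S5,
$$\mathbb E_\theta F_D(W\theta)^2\le Cn^{10\delta-1}\Big(\sum_fL_f^2+\frac{\log n}{d}\Big(\sum_fL_f\Big)^2\Big)\le n^{C\delta}\Big(\frac1{\sqrt d}+\frac{\sqrt n}d+\frac n{d^2}\Big).$$
For $d\ge n^{1/2+\varepsilon}$ and $\delta$ small enough, this tends to zero uniformly in $w$. Hence (S2) holds. ∎

### S1.4 Proof of Theorem 2(3) and Corollary 4

*Theorem 2(3).* If $d/n\to\infty$, then $\|WW^\top/m-I\|_{\rm op}=o_P(1)$. Given $X$, the variable $w^\top W\theta$ has the law of $\|W^\top w\|\theta_1$, and $\sqrt m\,\theta_1\Rightarrow N(0,1)$. With (S1), this proves (S2). ∎

*Corollary 4.* Part (a) follows from Definition 1 and the consistency of the sample standard deviation.

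For (b), rotation invariance gives $W^\top w=R\theta$, with $\theta$ uniform and independent of $(G,R)$. Multiply $\theta$ by an independent $\chi_m$ variable to obtain a standard Gaussian vector $\xi$, and put $\kappa=R/\|\xi\|$. The null $z$-scores are coordinates of $\kappa\xi$.

Since $Z\Rightarrow N(0,1)$ and $\|\xi\|^2/m\to1$, we have $\mathbb Ee^{-t^2R^2/2m}\to e^{-t^2/2}$ for all $t$. Thus $R^2/m\to1$ and $\kappa\to1$ in probability. ∎

### S1.5 Proof of Theorem 3

All means are now zero, so $W=X$. In parts 1 and 2 we construct labels $y_i=\pm1$ whose average $y_\circ$ tends to zero in probability. Both groups then have size at least $\eta n$ w.h.p.; on the exceptional event we use a fixed partition. W.h.p.,
$$Z=\frac{\sum_i(y_i-y_\circ)x_i}{\sqrt{n(1-y_\circ^2)}}=(1+o_P(1))\frac{\sum_iy_ix_i}{\sqrt n}+o_P(1).\tag{S14}$$

*Part 1.* Choose a maximum matching $\mathcal P$ of the undirected graph. Mutual nearest neighbors form a matching. A pair whose angle defines a cap of measure $u$ is mutual with probability at least $(1-2u)_+^{n-2}$. Since $u$ is uniform, $\mathbb E|\mathcal P|\ge n/4$.

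Because $d=O(\log n)$, there is a constant $c_0>0$ such that a given cosine exceeds $c_0$ with probability at least $c\,c_0(1-4c_0^2)^{d/2}\ge n^{-1/2}$. So w.h.p. every edge has cosine at least $c_0$.

Let $Q=(2/n)\sum_{\{i,l\}\in\mathcal P}x_ix_l$. The columns are exchangeable, and the row norms are independent of the directions. Hence
$$\mathbb EQ=\frac{2(\mathbb E\|X_1\|)^2}{nd}\ \mathbb E\sum_{\{i,l\}\in\mathcal P}\cos(X_i,X_l)\ge\frac{c_0}4-o(1).$$

Merge each matched pair independently with probability $\rho\le1/4$. Give each merged pair, and each remaining vertex, an independent uniform label. Given $X$ and the merges, $n^{-1/2}\sum_iy_ix_i$ is a sum of independent, uniformly small terms. Its variance is $1+\rho Q+o_P(1)$.

Since $|Q|\le\|x\|^2/n$, clipping $Q$ to $[-2,2]$ changes its mean by $o(1)$. Put $r(s)=2\Phi(-z/\sqrt s)$. The Berry–Esseen theorem and Taylor's formula give
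$$\mathbb P(|Z|>z)\ge\alpha+r'(1)\rho\,c_0/4-C\rho^2-o(1).$$
As $r'(1)>0$, a small fixed $\rho$ proves the claim. ∎

*Part 2.* **Step 1: there are many hubs.** Let $H_0=\{h:a_h\ge\sqrt3\,\ell/2\}$. Its size is binomial, with mean $n^{1/4+o(1)}$ by (S8). Call $i$ a *follower* of $h\in H_0$ if
$$g_{ih}\ge\sqrt{3/2}\,(1/2+3\delta)\,\ell .$$
This implies $u_{ih}\ge(1+3\delta)\ell$. Given $X_h$, the $g_{ih}$ are independent standard normals, so each $i$ is a follower with probability $\pi=n^{-3/8-O(\delta)}$. W.h.p. every $h\in H_0$ has at least $n\pi/2$ followers.

Call a follower pair $(i,h)$ *spoiled* if $u_{il}\ge(1+\delta)\ell$ for some $l\notin\{i,h\}$. Given $X_h$ and a typical $X_i$, this has probability at most $n^{-\delta}$ by (S8). If the pair is unspoiled, (S7) shows that $h$ is the nearest neighbor of $i$.

By Markov's inequality, w.h.p. at least half of $H_0$ has degree at least $m_*:=n\pi/4=n^{5/8-O(\delta)}$. Let $H$ be the set of all vertices of undirected degree at least $m_*$. Then, w.h.p. and for small $\delta$,
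$$n^{1/4-\delta}\le|H|\le2kn/m_*=o(m_*).$$

**Step 2: the neighbors of a hub are aligned with it.** Let $I$ be the set of vertices with at most $k$ neighbors in $H$. A vertex outside $I$ belongs to $N_h$ for some $h\in H$, so there are at most $k|H|$ such vertices. For $h\in H$, the sum
$$U_h=\sum_{i\in I,\ i\sim h}X_i$$
therefore has at least $m_*/2$ terms.

W.h.p. $\max_la_l\le(1+\delta)\ell$, so Lemma S4 gives $g_{il}\ge\ell/3$ whenever $l\in N_i$. All row norms are comparable. Hence $\langle X_i,X_h\rangle/\|X_h\|\ge1$ on every undirected edge, and $\|U_h\|\ge m_*/2$.

Given the Gram matrix, each $U_h$ has a uniform direction. Thus its $j$th coordinate satisfies
$$|U_{hj}|\ge f:=\frac{m_*}{2\sqrt d\log n}$$
with conditional probability $1-O(1/\log n)$. By Markov's inequality, w.h.p. this holds for at least half of $H$.

**Step 3: the rule.** Give the hubs independent uniform signs $\epsilon_h$. Draw conditionally independent labels $y_i$ with means
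$$\frac{1\{i\in I\}}{\log n}\sum_{h\in H,\ h\sim i}\epsilon_h .$$
These means are at most $k/\log n$ in absolute value, so $y_\circ\to0$. Moreover,
$$\sum_iy_ix_i=\frac1{\log n}\sum_{h\in H}\epsilon_hU_{hj}+O_P(\sqrt n).$$

We use the inequality of Erdős (1945). If $N$ coefficients of a random sign sum have magnitude at least $f$, the sum lies in a given interval of length $t$ with probability at most $C(1+t/f)/\sqrt N$. On the events above, it gives
$$\mathbb P_\epsilon\Big(\Big|\sum_h\epsilon_hU_{hj}\Big|\le\sqrt n\log^2n\Big)\le\frac C{\sqrt{|H|}}+\frac{C\sqrt{nd}\,\log^3n}{m_*\sqrt{|H|}}\le o(1)+n^{-\varepsilon/2+C\delta}.$$
Choose $\delta$ small. Then (S14) shows that $|Z|\to\infty$ in probability. ∎

*Part 3.* Balanced 2-means maximizes
$$R^2=\|w^\top X\|^2=-\tfrac12\sum_{i,l}w_iw_lD_{il}$$
over bipartitions with sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. It is therefore a function of the distances.

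Splitting at the median of the first column gives the value $(2/\pi+o_P(1))n+\chi^2_{d-1}$. Since $d=O(n)$, w.h.p. $R^2\ge d+n/2$. By rotation invariance, $Z$ has the law of $R\theta_1$, with $\theta$ uniform and independent of $R$. Consequently,
$$\mathbb P(|Z|>z)\ge\mathbb P\big(|\theta_1|\sqrt{d+n/2}>z\big)-o(1).$$
Along subsequences with bounded $d$, the right side tends to one. Along subsequences with $d\to\infty$, we have $\sqrt d\,\theta_1\Rightarrow N(0,1)$ and $n/d\ge c$, so its limit inferior exceeds $\alpha$. ∎
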